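\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\blambda}{\boldsymbol{\Lambda}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bL}{\boldsymbol{\mathcal L}}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\newcommand{\qedsymb}{\hfill\ensuremath{\blacksquare}}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\allowdisplaybreaks

\title{Exact Graph Learning from Social Interactions:\\ Zero Steady-State Error and Finite-Time Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer of a social learning network sees the beliefs that the agents exchange, and would like to know the weights they assign to one another. The existing online algorithms for this inverse problem are guaranteed a mean-square deviation of the order of their step-size, under an independence hypothesis. We show that this error floor can be removed. A constant step-size recursion of the same cost converges to the true combination matrix, with no independence hypothesis and even if the true state changes at every round. For finite signal alphabets, its error vanishes exponentially fast. If the likelihoods are unknown and all agents are informative, a linear program recovers every weight exactly from $O(d\log(eN/d))$ rounds of such signals, where $N$ is the number of agents and $d$ the largest neighborhood size. For continuous signals we obtain polynomial rates, with matching minimax lower bounds in the range where they are faster than the parametric rate.
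\end{abstract}

\section{Introduction}
In non-Bayesian social learning, each agent revises its belief in the light of a private signal and then pools it with the beliefs of its neighbors~\cite{jadbabaie,lalitha,asl}. The pooling weights determine who influences whom. They are seldom disclosed, whereas the exchanged beliefs are public. This has motivated the inverse problem of estimating the graph from the beliefs~\cite{weak,ogl,explain,influencers}.

For the adaptive protocol of~\cite{asl}, Shumovskaia, Ntemos, Vlaski and Sayed~\cite{ogl} proposed the Online Graph Learning (OGL) algorithm. Their main theorem, with proofs in~\cite{explain}, bounds the limiting mean-square deviation (MSD) by $O(\mu)$, where $\mu$ is the step-size of the observer. It assumes a fixed true state, a vanishing adaptation parameter $\delta$, and a separation principle that treats the estimation error as independent of the data. The later work~\cite{influencers} allows unknown likelihoods. It keeps the separation principle and the $O(\mu)$ term, and adds a bias term. In all these results, accuracy is gained by making $\mu$ small, which slows down tracking.

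In this work, we show that this trade-off is unnecessary. The cited works assume bounded log-likelihood ratios and build their updates on the \emph{mean} of these ratios. We use their \emph{range}, which is the same under every hypothesis. For $N$ agents with at most $d$ neighbors each, we prove three results.
\begin{itemize}
\item Changing one term of OGL makes the limiting MSD equal to \emph{zero} at a constant step-size (Theorem~\ref{thm:main}). This holds for every $\delta\in(0,1)$ and every sequence of true states. The separation principle, strong connectivity and global identifiability are not needed. For finite alphabets, as in the experiments of~\cite{ogl}, the MSD decays exponentially.
\item Without knowledge of the likelihoods, a linear program over a sliding window returns the combination matrix \emph{exactly} after $O(d\log(eN/d))$ rounds when the alphabets are finite (Theorem~\ref{thm:lp}). It is stable under errors in the recorded beliefs.
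\item If the log-likelihood ratios have mass at least of order $\eps^\beta$ within $\eps$ of their extremes, the MSD after $T$ rounds is $O(N(d\log(eN/d)/T)^{2/\beta})$. For $0<\beta<2$ this rate is minimax optimal jointly in $N$, $d$ and $T$ (Theorem~\ref{thm:lower}). The recursion attains it for dense graphs.
\end{itemize}

The use of noise bounds in place of noise moments comes from set-membership identification~\cite{bai}. Our recursion is a dead-zone update of the kind used in~\cite{gollamudi,rangan}, whose mean-square error for independent regressors was studied in~\cite{rangan,powell}. Our linear program is a form of Chebyshev regression. Yi and Neykov~\cite{yi} analyzed that estimator and a sparse variant for independent designs, and we share their focus on samples with nearly extreme noise.

For linear systems with i.i.d.\ bounded noise, Li et al.~\cite{li} bound the Frobenius error by $\widetilde O(N^{3.5}/T)$ when $\beta=1$; see also~\cite{xu}. If the noise has atoms at known endpoints, their tail bound also implies exact identification, after a number of samples of order at least $N^3$. Zeng, Yu and Ozay~\cite{zeng} prove a lower bound of order $1/T$. Both~\cite{li} and~\cite{zeng} leave the dependence on the dimension open. In the present model, we find the order $N^{1.5}/T$ for dense graphs and $\beta=1$. Lasso methods~\cite{fattahi} identify the support of a sparse system from logarithmically many samples, but not its exact weights.

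Section~\ref{sec:model} presents the model. Section~\ref{sec:inverse} contains the two algorithms, their analysis and the lower bounds. Section~\ref{sec:examples} applies the results to specific signal models.

\section{Social Learning Model}
\label{sec:model}
The agents form the set $\mathcal N=\{1,\dots,N\}$, and the hypotheses form the set $\Theta=\{\theta_0,\dots,\theta_M\}$ with $M\ge1$. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, where $\sum_\ell a_{\ell k}=1$. We write $A_\star=[a_{\ell k}]$ for this left-stochastic matrix, $a_k$ for its columns, and $d\le N$ for an upper bound on the number of nonzero entries in a column.

Let $\F_i$ denote the history up to time $i$. The true state $\theta_i^\star$ may be any $\F_{i-1}$-measurable element of $\Theta$. Given $\F_{i-1}$, the signals $\bm\zeta_{k,i}\in\mathcal Z_k$ are independent across agents and have densities $L_k(\cdot|\theta^\star_i)$. The setting of the theorem in~\cite{ogl} is the case of a constant $\theta_i^\star$. The agents follow the protocol of~\cite{asl} with a fixed $\delta\in(0,1)$:
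\begin{align}
\bm\psi_{k,i}(\theta)&\propto L_k^\delta(\bm\zeta_{k,i}|\theta)\,\bm\mu_{k,i-1}^{1-\delta}(\theta),&& i\ge1,\label{eq:adapt}\\
\bm\mu_{k,i}(\theta)&\propto\prod_{\ell\in\mathcal N}\bm\psi_{\ell,i}^{a_{\ell k}}(\theta),&& i\ge0.\label{eq:combine}
\end{align}
Time zero is the first observed round, and its beliefs are treated as deterministic. The following two assumptions from~\cite{ogl} are in force throughout.

\begin{Asm}{\bf(Positive initial beliefs).}\label{asm:pos}
We have $\bm\psi_{k,0}(\theta)>0$ for every $k$ and $\theta$.\qedsymb
\end{Asm}

\begin{Asm}{\bf(Bounded likelihoods).}\label{asm:bounded}
For some $b>0$, the inequality $|\log(L_k(\zeta|\theta)/L_k(\zeta|\theta'))|\le b$ holds for every $k$, $\zeta$, $\theta$ and $\theta'$.\qedsymb
\end{Asm}

\section{Inverse Modeling Problem}
\label{sec:inverse}
\subsection{Problem Statement}
The observer knows $\delta$ and records the public beliefs $\bm\psi_{k,i}$. The signals and the true states stay hidden. At time $i$ the observer outputs an estimate $\bA_i$, with error $\widetilde\bA_i=A_\star-\bA_i$ and MSD $\bE\|\widetilde\bA_i\|_{\rm F}^2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_\ell$ for the basis vectors, and $v_I$ for the restriction of a vector $v$ to an index set $I$.

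\subsection{Likelihood and Belief Ratios}
As in~\cite{ogl}, we work with the $N\times M$ matrices
\begin{align*}
[\blambda_i]_{k,j}\triangleq\log\frac{\bm\psi_{k,i}(\theta_0)}{\bm\psi_{k,i}(\theta_j)},\quad
[\bL_i]_{k,j}\triangleq\log\frac{L_k(\bm\zeta_{k,i}|\theta_0)}{L_k(\bm\zeta_{k,i}|\theta_j)}.
\end{align*}
The normalizations in (\ref{eq:adapt})--(\ref{eq:combine}) cancel in these ratios, so that
\begin{align}
\blambda_i=(1-\delta)A_\star^\bT\blambda_{i-1}+\delta\bL_i.\label{eq:rec}
\end{align}
Let $L^-_{k,j}$ and $L^+_{k,j}$ be the essential infimum and supremum of $[\bL_i]_{k,j}$. For $\eps\ge0$, define the \emph{edge mass}
\begin{align}
p(\eps)\triangleq\min_{k,j,\theta,\pm}\bP_\theta\Big(\big|[\bL_i]_{k,j}-L^\pm_{k,j}\big|\le\eps\Big),
\end{align}
where $\bP_\theta$ is the law of the signals under $\theta$. We say that the model has \emph{edge exponent} $\beta>0$ if, for some $p_0>0$,
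\begin{align}
p(\eps)\ge p_0(\eps/b)^\beta,\qquad 0\le\eps\le b.\label{eq:edge}
\end{align}
We also set $\bX_i\triangleq(1-\delta)\blambda_i$ and
\begin{align*}
B\triangleq\max\Big\{b,\max_{k,j}|[\blambda_0]_{k,j}|\Big\},\quad K\triangleq(1-\delta)^2NMB^2.
\end{align*}

\begin{Lem}[\bf Range of the ratios]\label{lem:range}
The endpoints $L^\pm_{k,j}$ are the same under all hypotheses, and $p(\eps)>0$ for every $\eps>0$. If all alphabets $\mathcal Z_k$ are finite, then $p(0)>0$. The entries of $\blambda_i$ lie in $[-B,B]$, and so $\|\bX_i\|^2\le K$.
\end{Lem}
\begin{proof}
By Assumption~\ref{asm:bounded}, the laws $\bP_\theta$ have the same null sets. Each of the finitely many probabilities in $p(\eps)$ is positive for $\eps>0$, by the definition of an essential extremum. On a finite alphabet, the extrema are attained at symbols of positive probability. Finally, by (\ref{eq:rec}), each entry of $\blambda_i$ is a convex combination of entries of $\blambda_{i-1}$ and $\bL_i$.
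\end{proof}

The bound of~\cite{ogl} has the smallest eigenvalue of $\R_{\blambda}\triangleq\lim_{i\to\infty}\bE\blambda_i\blambda_i^\bT$ in its denominator. It therefore presupposes the next condition, which is all that we need for convergence.

\begin{Asm}{\bf(Nonsingular belief moments).}\label{asm:exc}
There is a $\theta\in\Theta$ such that $\R_{\blambda}$, computed with the true state held at $\theta$, is positive definite.\qedsymb
\end{Asm}

For explicit constants and for unknown likelihoods, we use a stronger condition. In our model it is equivalent to the positive definiteness of the covariance of $\bL_i$ assumed in~\cite{influencers}. Let $I_j$ be the set of agents whose signal laws under $\theta_0$ and $\theta_j$ differ.

\begin{Asm}{\bf(Informative agents).}\label{asm:inf}
Every agent belongs to at least one of the sets $I_1,\dots,I_M$.\qedsymb
\end{Asm}

The variable $[\bL_i]_{k,j}$ is zero for $k\notin I_j$ and is nonconstant for $k\in I_j$. Hence
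\begin{align}
\sigma^2\triangleq\min_{\theta,\,j,\,k\in I_j}\mathrm{Var}_\theta\big([\bL_i]_{k,j}\big)\in(0,b^2].
\end{align}
Below, $C$ denotes constants that depend only on $M,b,B,\sigma,\delta$ and, where relevant, $p_0,\beta$. They have no further dependence on $N$, $d$, the graph or time.

\begin{Lem}[\bf Conditional excitation]\label{lem:exc}
Under Assumption~\ref{asm:exc}, there are an integer $m\ge1$ and $\nu>0$ such that, for every sequence of true states and every $i\ge0$,
\begin{align}
\bE\big[\bX_{i+m}\bX_{i+m}^\bT\,\big|\,\F_i\big]\succeq\nu I.\label{eq:exc}
\end{align}
Under Assumption~\ref{asm:inf}, (\ref{eq:exc}) holds with $m=1$ and $\nu=(1-\delta)^2\delta^2\sigma^2$. In particular, Assumption~\ref{asm:inf} implies Assumption~\ref{asm:exc}.
\end{Lem}
\begin{proof}
First hold the true state at the $\theta$ of Assumption~\ref{asm:exc}. Then $\blambda_{i+m}$ is $(1-\delta)^m(A_\star^\bT)^m\blambda_i$ plus a term that is independent of $\F_i$ and whose law does not depend on $i$. Thus $\bE[\blambda_{i+m}\blambda_{i+m}^\bT|\F_i]=\Phi_m(\blambda_i)$ for a deterministic map $\Phi_m$.

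Run (\ref{eq:rec}) with the same signals from two matrices $\Lambda,\Lambda'$ with entries in $[-B,B]$. After $m$ steps, the entries are still in $[-B,B]$ and differ by at most $2B(1-\delta)^m$. Therefore
\begin{align*}
\|\Phi_m(\Lambda)-\Phi_m(\Lambda')\|\le4NMB^2(1-\delta)^m.
\end{align*}
Since $\R_{\blambda}=\lim_i\bE\Phi_m(\blambda_i)$, the same bound holds for $\|\Phi_m(\Lambda)-\R_{\blambda}\|$. For large $m$ this gives (\ref{eq:exc}) with $\nu=(1-\delta)^2\lambda_{\min}(\R_{\blambda})/2$.

For an arbitrary sequence of states, the conditional density of each round of signals is at least $e^{-bN}$ times its density under $\theta$. Conditional expectations of nonnegative functions of the next $m$ rounds are thus at least $e^{-bNm}$ times their values under $\theta$. So (\ref{eq:exc}) holds with $\nu$ multiplied by this factor.

Under Assumption~\ref{asm:inf}, bound each second moment from below by a variance. Independence across agents gives, for $y\in\mathbb R^N$,
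\begin{align*}
\bE\big[\|\blambda_{i+1}^\bT y\|^2\big|\F_i\big]\ge\delta^2\sigma^2\sum_j\|y_{I_j}\|^2\ge\delta^2\sigma^2\|y\|^2,
\end{align*}
which is the second claim.
\end{proof}

\subsection{Algorithm Development}
Define the residual $\bm E_i\triangleq\blambda_i-(1-\delta)\bA_{i-1}^\bT\blambda_{i-1}$, and consider recursions of the form
\begin{align}
\bA_i^\bT=\bA_{i-1}^\bT+\mu(1-\delta)\big(\bm E_i-\delta\widehat\bL_i\big)\blambda_{i-1}^\bT,\label{eq:alg}
\end{align}
where $\bA_0$ is deterministic and $\widehat\bL_i$ stands in for the hidden matrix $\bL_i$. OGL takes $\widehat\bL_i$ to be the mean of $\bL_i$ under the state selected by a majority vote.

With the mean, an error of order $\mu$ is unavoidable even if the state is fixed and known. To see this, let $\widetilde\bL_i=\bL_i-\bE\bL_i$, $S=\bE\widetilde\bL_i^\bT\widetilde\bL_i$ and $\mu\le1/(2K)$. Then
\begin{align*}
\widetilde\bA_i=(I-\mu\bX_{i-1}\bX_{i-1}^\bT)\widetilde\bA_{i-1}-\mu\delta\bX_{i-1}\widetilde\bL_i^\bT.
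\end{align*}
The two terms are orthogonal in mean square. The first has second moment at least $(1-2\mu K)\bE\|\widetilde\bA_{i-1}\|_{\rm F}^2$. For the second, we use $\bE\bX_{i-1}^\bT\bX_{i-1}\succeq(1-\delta)^2\delta^2S$, valid for $i\ge2$. It follows that the MSD has lower limit at least $\mu(1-\delta)^2\delta^4\|S\|_{\rm F}^2/(2K)$.

We replace the mean by the value in the admissible range that best explains the residual:
\begin{align}
[\widehat\bL_i]_{k,j}=\min\Big\{L^+_{k,j},\,\max\big\{L^-_{k,j},\,[\bm E_i]_{k,j}/\delta\big\}\Big\}.\label{eq:clip}
\end{align}
An iteration still costs $O(N^2M)$ operations. The observer uses the endpoints $L^\pm_{k,j}$ where OGL uses Kullback--Leibler divergences, and no vote is taken.

\begin{Thm}[\bf Zero steady-state error]\label{thm:main}
Let Assumptions~\ref{asm:pos}--\ref{asm:exc} hold, let $m,\nu$ satisfy (\ref{eq:exc}), and let $0<\mu\le1/K$. For every sequence of true states, every $i\ge0$ and every $\eps\ge0$, the recursion (\ref{eq:alg})--(\ref{eq:clip}) satisfies
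\begin{align}
\bE\|\widetilde\bA_i\|_{\rm F}^2\le{}&\Big(1-\frac{\mu\nu p(\eps)}{8m}\Big)^{\lfloor i/(m+1)\rfloor}\|\widetilde\bA_0\|_{\rm F}^2\nonumber\\
&+\frac{8NM\delta^2}{\nu}\,\eps^2.\label{eq:main}
\end{align}
Moreover:
\begin{enumerate}
\item[(a)] $\bA_i\to A_\star$ in mean square and almost surely.
\item[(b)] If $p(0)>0$, and in particular for finite alphabets, the MSD tends to zero exponentially fast.
\item[(c)] If Assumption~\ref{asm:inf} and (\ref{eq:edge}) hold, $\bA_0$ is left-stochastic and $\mu=1/K$, then for $i\ge2$
\begin{align}
\bE\|\widetilde\bA_i\|_{\rm F}^2\le CN(N/i)^{2/\beta}.
\end{align}
\end{enumerate}
\end{Thm}
\begin{proof}
Fix $k$. Let $v_i$ be column $k$ of $\widetilde\bA_i$, and put $z_i=\bX_{i-1}^\bT v_{i-1}$. Let $g_i\in\mathbb R^M$ be the transpose of row $k$ of $\bm E_i-\delta\widehat\bL_i$. Then $v_i=v_{i-1}-\mu\bX_{i-1}g_i$. By (\ref{eq:rec}), $[\bm E_i]_{k,j}=\delta[\bL_i]_{k,j}+z_{i,j}$. Hence $g_{i,j}$ is zero or has the sign of $z_{i,j}$, and
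\begin{align}
|g_{i,j}|=\Big(|z_{i,j}|-\delta\big|[\bL_i]_{k,j}-L^\pm_{k,j}\big|\Big)_+,\label{eq:g}
\end{align}
where $\pm$ is the sign of $z_{i,j}$.

\emph{Step 1: the error never increases.} By (\ref{eq:g}), $z_i^\bT g_i\ge\|g_i\|^2$. Since $\mu K\le1$, we obtain
\begin{align}
\|v_i-v_{i-1}\|^2&\le\mu\|g_i\|^2,\label{eq:move}\\
\|v_i\|^2&=\|v_{i-1}\|^2-2\mu z_i^\bT g_i+\|v_i-v_{i-1}\|^2\nonumber\\
&\le\|v_{i-1}\|^2-\mu\|g_i\|^2.\label{eq:mono}
\end{align}
Write $V_i=\bE\|v_i\|^2$ and $G_i=\mu\bE\|g_i\|^2$, so that $V_i\le V_{i-1}-G_i$.

\emph{Step 2: a large prediction error causes an update.} The vector $z_i$ is $\F_{i-1}$-measurable. If $|z_{i,j}|\ge2\delta\eps$, then (\ref{eq:g}) gives $|g_{i,j}|\ge|z_{i,j}|/2$ with conditional probability at least $p(\eps)$, whatever the true state. In all cases, therefore, $\bE[g_{i,j}^2|\F_{i-1}]\ge p(\eps)(z_{i,j}^2-4\delta^2\eps^2)/4$. Summing over $j$,
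\begin{align}
G_i\ge\frac{\mu p(\eps)}4\big(\bE\|z_i\|^2-4M\delta^2\eps^2\big).\label{eq:G}
\end{align}

\emph{Step 3: excitation.} We have
\begin{align*}
\|z_{i+m+1}\|^2\ge\tfrac12\|\bX_{i+m}^\bT v_i\|^2-K\|v_{i+m}-v_i\|^2.
\end{align*}
Since $v_i$ is $\F_i$-measurable, (\ref{eq:exc}) applies to the first term. For the second we use (\ref{eq:move}) and the Cauchy--Schwarz inequality. This yields
\begin{align*}
\bE\|z_{i+m+1}\|^2\ge\frac\nu2V_i-Km\sum_{t=i+1}^{i+m}G_t.
\end{align*}
Insert this in (\ref{eq:G}), put $V_\eps=8M\delta^2\eps^2/\nu$, and use $\mu Kp(\eps)\le1$:
\begin{align}
\frac{\mu\nu p(\eps)}8(V_i-V_\eps)&\le G_{i+m+1}+\frac m4\sum_{t=i+1}^{i+m}G_t\nonumber\\
&\le m\,(V_i-V_{i+m+1}).\label{eq:block}
\end{align}

\emph{Step 4: conclusions.} By (\ref{eq:block}),
\begin{align*}
V_{i+m+1}-V_\eps\le\Big(1-\frac{\mu\nu p(\eps)}{8m}\Big)(V_i-V_\eps).
\end{align*}
The factor lies in $(0,1]$ because $\nu\le K$. Iterate, use the monotonicity of $V_i$, and sum over $k$ to obtain (\ref{eq:main}).

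Letting $i\to\infty$ and then $\eps\downarrow0$ gives convergence in mean square, by Lemma~\ref{lem:range}. Almost sure convergence follows from (\ref{eq:mono}). Part (b) is the case $\eps=0$.

For (c), take $m=1$ and $\nu=(1-\delta)^2\delta^2\sigma^2$, and note that $V_i\le V_0\le2$. In (\ref{eq:block}) choose $\eps=(1-\delta)\sigma\sqrt{V_i/(16M)}\le b$, so that $V_\eps=V_i/2$. Then $V_{i+2}\le V_i(1-\lambda V_i^{\beta/2})$, where
\begin{align*}
\lambda=\frac{p_0\delta^2\sigma^2}{16NMB^2}\Big(\frac{(1-\delta)\sigma}{4b\sqrt M}\Big)^\beta.
\end{align*}
As long as $V_{i+2}>0$, the inequality $(1-x)^{-\beta/2}\ge1+\beta x/2$ gives $V_{i+2}^{-\beta/2}\ge V_i^{-\beta/2}+\beta\lambda/2$. Thus $V_i\le(\beta\lambda\lfloor i/2\rfloor/2)^{-2/\beta}$, and we sum over $k$.
\end{proof}

The parameters $\eps$ and $\beta$ appear only in the analysis. The recursion is also time-invariant, so it retains the ability to track. If the graph is replaced at time $i_0$ by another one satisfying Assumption~\ref{asm:exc}, the proof applies conditionally on $\F_{i_0}$. The bound (\ref{eq:main}) then holds with $i-i_0$ in place of $i$, with the error at time $i_0$ as the initial error, and with the $m,\nu$ of the new graph. The observer does not have to detect the change.

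\subsection{Unknown Likelihoods}
If the endpoints are unknown, we look for the weights under which the residuals occupy the shortest intervals. Fix a window length $W\ge2$ and a time $i\ge W$. For a real sequence $r_t$, let $\osc(r_t)$ be its maximum minus its minimum over $i-W<t\le i$. Column $k$ of $\bA_i$ is now defined as any minimizer $\widehat{\bm a}_k$ of
\begin{align}
F_k(a)\triangleq\sum_{j=1}^M\osc\Big([\blambda_t]_{k,j}-(1-\delta)[a^\bT\blambda_{t-1}]_j\Big)\label{eq:lp}
\end{align}
over $a\ge0$ with $\one^\bT a=1$. This is a linear program in $N+2M$ variables. It has no regularization parameter and does not use $d$.

The analysis combines the small-ball method for dependent data~\cite{simchowitz} with Maurey's sampling argument~\cite{pisier}. A related combination appears in~\cite{lecue} for independent measurements. Put
\begin{align*}
R\triangleq\frac B\delta,\qquad\kappa\triangleq\frac{\sigma^2}{64b^2},\qquad H_n\triangleq\binom{2N+1+n}{n}.
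\end{align*}

\begin{Lem}[\bf Growth of the oscillation]\label{lem:osc}
Fix $k$, $j$, $\eps\ge0$ and an integer $n\ge1$. Let $x_t$ be column $j$ of $\blambda_t/\delta$, and let $w_t=[\bL_t]_{k,j}$. With probability at least $1-4H_ne^{-\kappa p(\eps)W/48}$, all $v\in\mathbb R^N$ satisfy
\begin{align}
\osc(w_t+v^\bT x_{t-1})\ge{}&L^+_{k,j}-L^-_{k,j}-2\eps\nonumber\\
&+\sigma\|v_{I_j}\|-\frac{20R}{\sqrt{\kappa n}}\|v\|_1.\label{eq:osc}
\end{align}
\end{Lem}
\begin{proof}
Write $p=p(\eps)$ and $I=I_j$. We may assume $p>0$. Let $\bar x_t=(x_t,R)\in\mathbb R^{N+1}$, whose entries lie in $[-R,R]$.

\emph{Step 1: a small-ball bound.} Fix $y\in\mathbb R^{N+1}$ and $t\ge2$, and condition on $\F_{t-2}$. Then $Z=y^\bT\bar x_{t-1}$ equals $c+\sum_{\ell\in I}y_\ell\xi_\ell$, where $c$ is a constant and the $\xi_\ell$ are independent, centered, bounded by $2b$, and of variance at least $\sigma^2$. Let $\omega\ge\sigma^2\|y_I\|^2$ be the variance of $Z$.

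We have $\bE\xi_\ell^4\le(4b^2/\sigma^2)(\bE\xi_\ell^2)^2$ and $4b^2/\sigma^2\ge3$. Expanding the fourth power gives $\bE(Z-c)^4\le(4b^2/\sigma^2)\omega^2$. Hence
\begin{align*}
\bE Z^4\le8c^4+8\bE(Z-c)^4\le(32b^2/\sigma^2)(\bE Z^2)^2.
\end{align*}
The Paley--Zygmund inequality, $\bP(Z^2\ge\bE Z^2/4)\ge\frac9{16}(\bE Z^2)^2/\bE Z^4$, now gives
\begin{align}
\bP\big(|y^\bT\bar x_{t-1}|\ge\sigma\|y_I\|/2\;\big|\;\F_{t-2}\big)\ge\kappa.\label{eq:sb}
\end{align}
This also holds, trivially, when $y_I=0$.

\emph{Step 2: marking extreme signals.} We define marks $s_t\in\{-1,0,1\}$ using independent auxiliary randomness, which we add to the filtration. At time $t$, draw a fair sign $\pm$. The event $|w_t-L^\pm_{k,j}|\le\eps$ has some conditional probability $q\ge p$. If it occurs, set $s_t=\pm1$ with probability $p/q$. In all other cases set $s_t=0$. Given $\F_{t-1}$, each of the values $\pm1$ then has probability exactly $p/2$.

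We use only the $W'=\lfloor W/2\rfloor\ge W/3$ times $i,i-2,\dots,i-2W'+2$. Call such a time \emph{marked} if $s_t\ne0$. Call it \emph{good for $y$} if it is marked and $s_ty^\bT\bar x_{t-1}\ge\sigma\|y_I\|/2$. This event is $\F_t$-measurable and, by (\ref{eq:sb}), has probability at least $\kappa p/2$ given $\F_{t-2}$. So the number of good times stochastically dominates a binomial variable with parameters $W'$ and $\kappa p/2$.

Let $\mathcal Y$ be the set of averages of $n$ vectors from $\{\pm e_1,\dots,\pm e_{N+1}\}$, with repetitions allowed. Then $|\mathcal Y|\le H_n$. Consider the event that
\begin{itemize}
\item every $y\in\mathcal Y$ has at least $\kappa pW'/4$ good times;
\item at most $2pW'$ times are marked;
\item both marks $+1$ and $-1$ occur.
\end{itemize}
By Chernoff's bounds, it fails with probability at most
\begin{align*}
H_ne^{-\kappa pW'/16}+e^{-pW'/3}+2e^{-pW'/2}\le4H_ne^{-\kappa pW/48}.
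\end{align*}
We work on this event. For each $y\in\mathcal Y$, a fraction at least $\kappa/8$ of the marked times is then good.

\emph{Step 3: extension to all $v$.} Put
\begin{align*}
m_+=\max_{t:\,s_t=1}v^\bT x_{t-1},\qquad m_-=\min_{t:\,s_t=-1}v^\bT x_{t-1}.
\end{align*}
By the definition of the marks,
\begin{align}
\osc(w_t+v^\bT x_{t-1})\ge L^+_{k,j}-L^-_{k,j}-2\eps+m_+-m_-.\label{eq:marks}
\end{align}
This settles the case $v=0$. Otherwise, let $\bar v=(v,-(m_++m_-)/(2R))$ and $r=\|\bar v\|_1\le2\|v\|_1$. Every marked time satisfies $s_t\bar v^\bT\bar x_{t-1}\le(m_+-m_-)/2$.

With the data fixed, let $y$ be the average of $n$ independent vectors, each equal to $\mathrm{sign}(\bar v_\ell)e_\ell$ with probability $|\bar v_\ell|/r$. The vector $\Delta=ry-\bar v$ is centered, with $\bE\|\Delta\|^2\le r^2/n$ and $\bE(\Delta^\bT\bar x_{t-1})^2\le r^2R^2/n$. So there is a $y\in\mathcal Y$ for which
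\begin{align*}
R^2\|\Delta\|^2+\operatorname*{avg}_{t\text{ marked}}(\Delta^\bT\bar x_{t-1})^2\le\frac{2r^2R^2}n.
\end{align*}
Some time $t$ that is good for this $y$ must then have $|\Delta^\bT\bar x_{t-1}|\le4rR/\sqrt{\kappa n}$. At that time,
\begin{align*}
\frac{m_+-m_-}2&\ge s_t\bar v^\bT\bar x_{t-1}\ge\frac\sigma2\big(\|v_I\|-\|\Delta\|\big)-\frac{4rR}{\sqrt{\kappa n}}\\
&\ge\frac\sigma2\|v_I\|-\frac{5rR}{\sqrt{\kappa n}},
\end{align*}
where we used $\sigma\le R$ and $\kappa\le1$. Together with (\ref{eq:marks}) and $r\le2\|v\|_1$, this proves (\ref{eq:osc}).
\end{proof}

Now set $C_0=(640MRb/\sigma^2)^2$, $n=\lceil C_0d\rceil$ and $\Gamma\triangleq\log(4NMH_n)$. Apply $\binom xy\le(ex/y)^y$ to $H_n$, once with $y=n$ and once with $y=2N+1$. Since $\log N\le d\log(eN/d)$, we get
\begin{align}
\Gamma&\le Cd\log(eN/d),\label{eq:gamma1}\\
\Gamma&\le\log(4NM)+3N\log\big(e(1+C_0)\big).\label{eq:gamma2}
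\end{align}

\begin{Thm}[\bf Exact recovery in finite time]\label{thm:lp}
Let Assumptions~\ref{asm:pos}, \ref{asm:bounded} and~\ref{asm:inf} hold. Suppose that (\ref{eq:lp}) is computed from records of the entries of $\blambda_t$ with arbitrary errors of size at most $\eta\ge0$. For every sequence of true states and every $\eps\ge0$, with probability at least $1-\exp(\Gamma-\kappa p(\eps)W/48)$,
\begin{align}
\max_k\|\widehat{\bm a}_k-a_k\|\le\frac{4M}{(1-\delta)\sigma}\Big(\eps+\frac{4\eta}\delta\Big).\label{eq:lpbound}
\end{align}
In particular, when $\eta=0$:
\begin{enumerate}
\item[(a)] If $p(0)>0$ and $0<\alpha<1$, then $\bA_i=A_\star$ with probability at least $1-\alpha$ as soon as
\begin{align}
W\ge\frac{48}{\kappa\,p(0)}\Big(\Gamma+\log\frac1\alpha\Big).
\end{align}
\item[(b)] If (\ref{eq:edge}) holds, then
\begin{align}
\bE\|\widetilde\bA_i\|_{\rm F}^2\le CN\Big(\frac{d\log(eN/d)}W\Big)^{2/\beta}.
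\end{align}
\end{enumerate}
\end{Thm}
\begin{proof}
With the stated probability, (\ref{eq:osc}) holds for all $k$ and $j$. Fix $k$, and put $v=(1-\delta)(a_k-\widehat{\bm a}_k)$. The entries of $v$ sum to zero, and they can be positive only on the support of $a_k$. Hence $\|v\|_1\le2\sqrt d\,\|v\|$. Our choice of $n$ then gives $20MR\|v\|_1/\sqrt{\kappa n}\le\sigma\|v\|/2$. By Assumption~\ref{asm:inf}, we also have $\sum_j\|v_{I_j}\|\ge\|v\|$.

Let $F_k$ denote the objective computed from exact data. By (\ref{eq:rec}), its residuals at $\widehat{\bm a}_k$ are $\delta(w_t+v^\bT x_{t-1})$, while $F_k(a_k)\le\delta\sum_j(L^+_{k,j}-L^-_{k,j})$. Summing (\ref{eq:osc}) over $j$ gives
\begin{align*}
F_k(\widehat{\bm a}_k)-F_k(a_k)\ge\delta\big(\sigma\|v\|/2-2M\eps\big).
\end{align*}
At any feasible $a$, the recording errors change each residual by at most $2\eta$, and thus the objective by at most $4M\eta$. The left side is therefore at most $8M\eta$. This proves (\ref{eq:lpbound}), and (a) is the case $\eps=0$.

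For (b), put $Y=(1-\delta)\sigma\max_k\|\widehat{\bm a}_k-a_k\|/(4M)\le b$ and $U=\kappa p_0W(Y/b)^\beta/48$. By (\ref{eq:lpbound}) and (\ref{eq:edge}), $\bP(U>x)\le e^{\Gamma-x}$ for all $x\ge0$. Since $\Gamma\ge1$, it follows that $\bE U^{2/\beta}\le C\Gamma^{2/\beta}$. Hence $\bE Y^2\le C(\Gamma/W)^{2/\beta}$, and (\ref{eq:gamma1}) completes the proof.
\end{proof}

For finite alphabets and exact records, the MSD is thus at most $2N\exp(\Gamma-\kappa p(0)W/48)$. It is exponentially small in the time $W$ needed to forget an old graph. By (\ref{eq:gamma2}), a window of order $N\log(2/\delta)$ suffices for any graph, although the beliefs themselves have a memory of order $1/\delta$.

\subsection{Lower Bounds}
We now give the observer every advantage. There are two hypotheses, the true state is fixed at $\theta_0$, and $\blambda_0=0$. All agents share one likelihood model, and the observer knows all of this. Let $\mathcal A_d$ be the set of left-stochastic matrices with at most $d$ nonzero entries per column whose graph is strongly connected and has a self-loop.

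For $0<\beta<2$, let $f(x)=\frac\beta2(1-|x|)^{\beta-1}$ on $(-1,1)$, and define
\begin{align}
L_k(x|\theta_0)=f(x),\qquad L_k(x|\theta_1)=f(x)e^{-x-c_0},\label{eq:model}
\end{align}
where $c_0=\log\int f(x)e^{-x}dx\in[0,1]$. The log-likelihood ratio is $x+c_0$. Assumptions~\ref{asm:bounded} and~\ref{asm:inf} hold with $b=2$, and (\ref{eq:edge}) holds with $p_0=e^{-2}/2$.

The rate $T^{-1/\beta}$ for a scalar shift of such a density is classical~\cite{ibragimov}. To capture $N$ and $d$, we use Fano's inequality with a reference law, as in~\cite{yang}. Distinct shifts of $f$ have infinite divergence from each other, so the reference must be smoothed at the edges.

\begin{Lem}[\bf Information in one observation]\label{lem:kl}
There is a constant $C_\beta$, depending only on $\beta\in(0,2)$, with the following property. For each $s\in(0,1]$ there is a density $q_s$ such that, for all $z\in\mathbb R$,
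\begin{align}
D_{KL}\big(f(\cdot-z)\,\|\,q_s\big)\le C_\beta s^\beta\big(1+z^4/s^4\big).
\end{align}
\end{Lem}
\begin{proof}
Let $\rho(\tau)=\tau^{\beta-1}$ for $\tau\ge s$, and $\rho(\tau)=s^{\beta-1}e^{(\tau-s)/s}$ for $\tau<s$. The function $\frac\beta2\rho(1-|x|)$ has integral $1+(\beta-1)s^\beta\le e^{s^\beta}$ over $\mathbb R$. Let $q_s$ be its normalization.

Take $\xi\sim f$, and put $\tau=1-|\xi|$, $\tau_\pm=1-|\xi\pm z|$ and $r=\max\{s,|z|\}$. Then $\tau$ has density $\beta\tau^{\beta-1}$ on $(0,1)$, and $|\tau_\pm-\tau|\le r$. By the symmetry of $f$, the divergence is at most $s^\beta+\bE D$, where
\begin{align*}
D=(\beta-1)\log\tau-\tfrac12\log\rho(\tau_+)-\tfrac12\log\rho(\tau_-).
\end{align*}
We split the expectation into three cases.

If $\tau\le4r$, we use $|\log(\rho(x)/s^{\beta-1})|\le1+|x|/s$, valid for all $x$, to get $D\le\log_+(s/\tau)+10r/s$. Since $\bE\log_+(s/\tau)=s^\beta/\beta$ and $\bP(\tau\le4r)\le16r^\beta$, this case contributes at most $s^\beta/\beta+160r^{\beta+1}/s$.

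If $\tau>4r$ and $|\xi|\ge|z|$, the values $\tau_\pm$ are $\tau+|z|$ and $\tau-|z|$, and both exceed $s$. Thus $D=-\frac{\beta-1}2\log(1-z^2/\tau^2)\le r^2/\tau^2$. This case contributes at most
\begin{align*}
r^2\int_{4r}^\infty\beta\tau^{\beta-3}d\tau\le\frac{2r^\beta}{2-\beta}.
\end{align*}

If $\tau>4r$ and $|\xi|<|z|$, then $r<1/4$, $\tau>1-r$ and $\tau_\pm>1/2$. Here $D\le2r$, and the case has probability at most $2r$. It contributes at most $4r^\beta$.

Each of these terms is at most a constant depending on $\beta$ times $s^\beta(r/s)^4$, which proves the claim.
\end{proof}

\begin{Thm}[\bf Optimality]\label{thm:lower}
Let $3\le d\le N$ and $\delta\in(0,1)$. Let $\widehat\bA$ be any estimator based on $\blambda_1,\dots,\blambda_T$.
\begin{enumerate}
\item[(a)] In the model (\ref{eq:model}), with $c_\beta>0$ depending only on $\beta$,
\begin{align*}
&\sup_{A_\star\in\mathcal A_d}\bE\|\widehat\bA-A_\star\|_{\rm F}^2\\
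&\qquad\ge c_\beta N\min\Big\{\frac1d,\Big(\frac{d\log(eN/d)}T\Big)^{2/\beta}\Big\}.
\end{align*}
\item[(b)] For binary signals, if $\bP(\widehat\bA=A_\star)\ge1/2$ for all $A_\star\in\mathcal A_d$, then $T\ge d\log N/(12\log d)$.
\end{enumerate}
\end{Thm}
\begin{proof}
We bound the average performance under a prior on $\mathcal A_d$, so we may assume that the estimator is deterministic.

\emph{(a) Step 1: the prior.} Let $h=\lfloor(d-1)/2\rfloor$ and $Q=\lfloor N/h\rfloor$. Then $d/4\le h\le d/2$ and $Q\ge\max\{2,N/d\}$, so that
\begin{align}
h\log Q\ge\tfrac1{12}\,d\log(eN/d).\label{eq:hq}
\end{align}
Fix $h$ disjoint blocks of $Q$ agents. For each $k$ and each $r\le h$, draw $J_{k,r}$ uniformly and independently from block $r$. Set
\begin{align*}
s=\min\Big\{\frac1{2\sqrt h},\Big(\frac{h\log Q}{21C_\beta T}\Big)^{1/\beta}\Big\},\qquad\gamma=\frac s{4\sqrt h}.
\end{align*}
With $u=(e_1+\dots+e_h)/h$ and $e_{N+1}=e_1$, let $a_k=u+v_k$, where
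\begin{align*}
v_k=\gamma\Big(\sum_{r=1}^he_{J_{k,r}}+e_{k+1}-(h+1)u\Big).
\end{align*}
Since $\gamma(h+1)\le1/4$, each $a_k$ is a probability vector with at most $2h+1\le d$ nonzero entries. The graph contains a cycle through all agents and a self-loop at agent $1$. Thus $A_\star\in\mathcal A_d$. Also $\one^\bT v_k=0$, $\|v_k\|_1\le1/2$ and $\|v_k\|\le4\gamma\sqrt h=s$.

\emph{Step 2: the information.} If $\one^\bT y=0$, then $A_\star y=\sum_\ell y_\ell v_\ell$. This vector again sums to zero, has $\ell_1$ norm at most $\|y\|_1/2$, and has Euclidean norm at most $s\|y\|_1$. Consequently, $\|A_\star^lv_k\|\le s2^{-l}$ for all $l\ge0$.

Let $x_t=\blambda_t/\delta$, and let $\bm\zeta_t$ be the vector of signals. By (\ref{eq:rec}),
\begin{align*}
x_{k,t}&=(1-\delta)u^\bT x_{t-1}+c_0+z_{k,t}+\bm\zeta_{k,t},\\
z_{k,t}&\triangleq(1-\delta)v_k^\bT x_{t-1}=\sum_{l=0}^{t-2}(1-\delta)^{l+1}(A_\star^lv_k)^\bT\bm\zeta_{t-1-l}.
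\end{align*}
The constant $c_0$ drops out of $z_{k,t}$ because $\one^\bT A_\star^lv_k=0$. Given $J$, the variable $z_{k,t}$ is a linear combination of independent centered variables bounded by one, with squared coefficients summing to at most $4s^2/3$. Hence $\bE[z_{k,t}^4|J]\le3(4s^2/3)^2\le6s^4$.

Let $P_J$ be the law of the data given $J$. Let $P_{\rm ref}$ be the law under which the variables $x_{k,t}-(1-\delta)u^\bT x_{t-1}-c_0$ are i.i.d.\ with density $q_s$. It does not depend on $J$. By the chain rule and Lemma~\ref{lem:kl}, the mutual information satisfies
\begin{align}
I(J;x_1,\dots,x_T)&\le\bE D_{KL}(P_J\|P_{\rm ref})\nonumber\\
&\le7C_\beta NTs^\beta\le\tfrac13Nh\log Q.\label{eq:info}
\end{align}

\emph{Step 3: Fano's inequality.} Let $\widehat J$ index the matrix of our family nearest to $\widehat\bA$. Let $\pi$ be the expected fraction of its $Nh$ entries that differ from those of $J$. The entries of $J$ are independent, so Fano's inequality for each entry and concavity give
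\begin{align*}
I(J;\widehat J)\ge Nh\big[(1-\pi)\log Q-\mathsf H(\pi)\big],
\end{align*}
where $\mathsf H$ is the binary entropy. If $\pi\le1/10$, then $\mathsf H(\pi)\le\frac12\log2\le\frac12\log Q$. The right side is then at least $0.4Nh\log Q$, contradicting (\ref{eq:info}). So $\pi>1/10$.

Each wrong entry adds $2\gamma^2$ to the squared Frobenius distance between the matrices indexed by $J$ and $\widehat J$. That distance is at most $2\|\widehat\bA-A_\star\|_{\rm F}$. The average MSD is therefore at least $\gamma^2Nh/20=Ns^2/320$, and (\ref{eq:hq}) gives (a).

\emph{(b)} We first show that $T\ge d-1$. Let $a_k=e_{k+1}$ for $k\ge2$, and draw $a_1$ uniformly from the open simplex on $\{1,\dots,d\}$. Fix one of the finitely many arrays of signals. All data are then determined by the path of agent $1$, which is a polynomial function $\varphi(a_1)\in\mathbb R^T$. The map $\varphi$ is injective on the set $\mathcal S$ where the estimator is correct.

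Suppose that $T<d-1$. Outside a closed null set, the Jacobian of $\varphi$ has constant rank, and this rank is less than $d-1$. There, $\varphi$ is locally a projection in suitable smooth coordinates. Its fibers have positive dimension and meet $\mathcal S$ in at most one point each. By Fubini's theorem, $\mathcal S$ is null. The average success probability is then zero, a contradiction.

If $N\le16d^2$, then $\log N\le5\log d$, and the claim follows from $T\ge d-1$. Otherwise we use the counting argument from coin weighing~\cite{erdos}. Let $n=\lfloor N/2\rfloor$ and $h=d-2$. Set $a_k=e_N$ for $k\le n$, and $a_k=(e_{k-1}+e_{k-n})/2$ for $n<k<N$. Finally, set
\begin{align*}
a_N=\frac13\Big(e_N+e_{N-1}+\frac1h\sum_{\ell\in\mathcal J}e_\ell\Big),
\end{align*}
where $\mathcal J$ is a uniformly random $h$-subset of $\{1,\dots,n\}$. This matrix belongs to $\mathcal A_d$.

Agents $1,\dots,n$ have identical columns. For fixed signals, the data therefore depend on $\mathcal J$ only through the sums $\sum_{\ell\in\mathcal J}[\bL_t]_{\ell,1}$ for $t\le T$. Each sum takes at most $h+1\le d$ values, so the estimator is correct for at most $d^T$ subsets. Since $n/h\ge\sqrt N$ and $N\ge16$, success probability $1/2$ requires
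\begin{align*}
d^T\ge\frac12\binom nh\ge\frac12N^{h/2}\ge N^{h/4}.
\end{align*}
As $h\ge d/3$, this proves (b).
\end{proof}

Fix $\delta$ and $\beta<2$, and let $T\ge d^{1+\beta/2}\log(eN/d)$. Theorem~\ref{thm:lp}(b) with $W=T$ then matches Theorem~\ref{thm:lower}(a) up to a constant factor. So does Theorem~\ref{thm:main}(c) when $d$ is proportional to $N$. For binary signals, the number of rounds in Theorem~\ref{thm:lp}(a) has the optimal order for bounded degrees, where it is $\log N$, and for dense graphs, where it is $N$. In between, it is within a factor $O(\log d)$ of the lower bound.

\section{Examples}
\label{sec:examples}
The following examples evaluate the bounds analytically. We report no simulations.

\subsection{Discrete signals}
The experiments in~\cite{ogl} use four-letter alphabets with randomly generated likelihoods. For any finite alphabets, $p(0)$ is at least the smallest symbol probability $p_{\min}$. Under Assumption~\ref{asm:inf}, with $\mu=1/K$ and a left-stochastic $\bA_0$, the bound (\ref{eq:main}) gives
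\begin{align}
\bE\|\widetilde\bA_i\|_{\rm F}^2\le2N\exp\Big(-\frac{\delta^2\sigma^2p_{\min}}{8NMB^2}\Big\lfloor\frac i2\Big\rfloor\Big).
\end{align}
With high probability, the linear program returns absent edges as exact zeros, so no thresholding is needed.

\subsection{Continuous signals}
Consider Gaussian signals with a common variance and hypothesis-dependent means, conditioned to lie in a bounded interval. The log-likelihood ratios are affine in the signal, whose density is bounded below. Thus (\ref{eq:edge}) holds with $\beta=1$, and the recursion has MSD $O(N^3/i^2)$.

Suppose instead that the sensor saturates at the ends of the interval. Since the Gaussian likelihood ratio is monotone, the two saturated readings give the extreme log-likelihood ratios. They have positive probability, so $p(0)>0$. Exponential convergence and exact recovery then hold although the alphabet is infinite.

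\section{Conclusions}
The steady-state error of online graph learning comes from replacing the hidden log-likelihood ratios by their mean. Using their range gives a constant step-size recursion that converges to the true graph whenever the bound of~\cite{ogl} is meaningful, and under weaker assumptions. With discrete signals and informative agents, the graph can be recovered exactly in finite time without knowing the likelihoods.

Our constants are not optimized. Exact recovery presumes exactly recorded beliefs, and (\ref{eq:lpbound}) quantifies the loss otherwise. We do not claim optimal rates for $\beta\ge2$, or an optimal dependence on $\delta$. It also remains open whether a recursion as simple as (\ref{eq:alg}) can attain the sparse rate with unknown likelihoods.

\end{document}
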